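# When Does Time-Dependent Personalized PageRank Find Connected Communities?

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent personalized PageRank is a graph diffusion, with damping $\alpha$ and horizon $\gamma$, whose extreme cases are PageRank and the heat kernel. The level sets of PageRank are connected and contain the seed, but those of the heat kernel need not be. We locate the transition for undirected graphs and a single seed. On every graph, all level sets of height at least $\epsilon$ are connected and contain the seed once $(1-\alpha)\gamma\ge\sqrt{\min\{\gamma,\log(1/\epsilon)\}}\ge1$. When $\gamma\to\infty$ and $\epsilon$ is smaller than every fixed power of $1/\gamma$, the threshold for $(1-\alpha)\gamma$ is asymptotically $0.342\ldots\sqrt\gamma\tanh\xi$, where $\xi\tanh\xi=\log(1/\epsilon)/\gamma$. Below it, there are graphs on which the sweep of every $\epsilon$-accurate vector returns a community that is almost entirely cut off from the seed. The proof rests on a bound for the second time derivative of the logarithm of the heat kernel, valid on every undirected graph. For large $\gamma$ we also find the much lower threshold at which the seed is always ranked first.

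## 1. Introduction

Seeded community detection asks for a well separated set of nodes around a given node $s$. Throughout, the graph is finite, connected, simple and undirected. It has adjacency matrix $\mathbf A$, degree matrix $\mathbf D$ and transition matrix $\mathbf P\equiv\mathbf A\mathbf D^{-1}$, and $\mathbf s$ is the indicator vector of $s$. A diffusion method computes a vector $\mathbf f$ and sorts the nodes by decreasing *score* $\bar f_v\equiv f_v/d_v$. The *sweep* then returns the nonempty proper prefix $S$ of least conductance
$$\phi(S)\equiv\frac{\partial S}{\min(\mathbf{vol}(S),\mathbf{vol}(\bar S))},$$
where $\partial S$ counts the edges leaving $S$ and $\mathbf{vol}$ is the sum of degrees.

One expects a community around $s$ to contain $s$ and to induce a connected subgraph. We call such a set *rooted*. Connectivity is a recognized concern in clustering: its failure in the Louvain method motivated the Leiden algorithm (Traag et al., 2019). For personalized PageRank $\mathbf p\equiv(1-\alpha)(\mathbf I-\alpha\mathbf P)^{-1}\mathbf s$ (Andersen et al., 2006), a standard maximum principle shows that every nonempty *level set* $\{v:\bar p_v\ge c\}$ is rooted. We call $c$ the *height* of the level set. The heat kernel $\mathbf h(t)\equiv\exp\{-t(\mathbf I-\mathbf P)\}\mathbf s$ (Chung, 2007) tends to give smaller and more realistic communities (Kloster & Gleich, 2014), but it has no such guarantee.

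Building on Gleich & Rossi (2014), Avron & Horesh (2015) proposed a diffusion that lies between the two. Their *time-dependent PageRank* vector is $\mathbf x\equiv\mathbf x(\gamma)$, where
$$\mathbf x'(t)=(1-\alpha)\mathbf s-(\mathbf I-\alpha\mathbf P)\mathbf x(t),\qquad\mathbf x(0)=\mathbf s.\tag{1}$$
They gave a local algorithm for computing an *$\epsilon$-approximation*, that is, a vector $\mathbf y$ with $\|\mathbf D^{-1}(\mathbf x-\mathbf y)\|_\infty\le\epsilon$. They also pointed out that the walk-length coefficients of the heat kernel have a hump, which a smaller $\alpha$ flattens.

In this paper we ask how small $\alpha$ must be for the communities to be rooted on every graph. The answer depends on
$$b\equiv(1-\alpha)\gamma,$$
the expected number of restarts up to time $\gamma$. Since $\|\mathbf x-\mathbf p\|_1\le2e^{-b}$, comparison with PageRank helps once $b$ is about $L\equiv\log(1/\epsilon)$. We show that $\sqrt L$ restarts suffice, and we find the threshold.

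Define $\Psi:[0,\infty]\to[0,1]$ and $\Lambda$ by
$$\Psi(\xi\tanh\xi)=\tanh^2\xi,\qquad\Lambda\equiv\gamma\,\Psi(L/\gamma).$$
Then $\Lambda\sim L$ when $L\ll\gamma$, and $\Lambda\sim\gamma$ when $L\gg\gamma$. We allow $\epsilon=0$, in which case $\Lambda=\gamma$. Let $b_*=0.342\ldots$ be the positive root of
$$B+B^2\int_0^\infty e^{(B+1)u-u^2/2}\,du=1.$$

**Theorem 1.** *Let $0<\alpha\le1$, $\gamma>0$ and $0\le\epsilon<1$.*

*(a) If $b\ge\sqrt{\min\{\gamma,L\}}\ge1$, then for every graph and seed, every nonempty level set of $\mathbf x$ of height at least $\epsilon$ is rooted.*

*Moreover, for every $\delta\in(0,b_*)$ there is a constant $C$ with the following properties.*

*(b) The conclusion of (a) holds if $\Lambda\ge C$ and $b\ge(b_*+\delta)\sqrt\Lambda$.*

*(c) Suppose that $\gamma\ge C$, $\epsilon\le\gamma^{-C}$ and $b\le(b_*-\delta)\sqrt\Lambda$. Then there are a graph and a seed for which the sweep of every $\epsilon$-approximation of $\mathbf x$, however ties are broken, returns a set with at least a $1-\delta$ fraction of its volume in components that do not contain the seed.*

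In cases (a) and (b), any $\epsilon$-approximation can be repaired, with no loss of accuracy, so that its sweep is rooted (Section 3.4). Part (c) shows that below the threshold no choice of approximation algorithm helps.

Far fewer restarts are needed to put the seed first.

**Theorem 2.** *Fix $\delta\in(0,1)$ and let $\gamma$ be sufficiently large. If $be^b\ge(1+\delta)\sqrt{\gamma/(2\pi)}$, then the seed has the largest score in $\mathbf x$ on every graph. If $be^b\le(1-\delta)\sqrt{\gamma/(2\pi)}$, then on some graph it does not.*

Our main tool, Theorem 5, limits how sharply the heat at a node can rise and then fall. The Li–Yau inequalities of Bauer et al. (2015) bound the rate of cooling, but under curvature assumptions. The closest work we know that needs no geometric assumption is by Sağlam (2018). He proved monotonicity and near log-convexity inequalities for discrete-time walks, using the entropy of a walk conditioned on its endpoints. We use the same conditioning, and the inequality $\Sigma\ge0$ in Theorem 5 is a continuous-time form of his monotonicity inequality. Our last step, Jensen's inequality for $\Psi$, also appears in thermodynamic uncertainty relations (Vo et al., 2022). To our knowledge, the second-order bound in Theorem 5 and both thresholds are new.

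## 2. Preliminaries

### 2.1. Notation

Vectors and matrices are bold, and logarithms are natural. We write
$$\tau\equiv\alpha\gamma=\gamma-b,\qquad\beta\equiv(1-\alpha)/\alpha,\qquad\text{so that } b=\beta\tau.$$
The inverse of $\Psi$ is $w\mapsto\sqrt w\operatorname{artanh}\sqrt w=\sum_{k\ge0}w^{k+1}/(2k+1)$. Hence $\Psi$ is increasing and concave, and
$$z/(1+z)\le\Psi(z)\le\min\{z,1\}.\tag{2}$$

Our counterexamples consist of a fixed graph, the *gadget*, with some edges leading to distinct nodes of a clique on $M$ nodes, the *sink*. Each step from the sink enters the gadget with probability at most $1/M$. So as $M\to\infty$, the scores in the gadget converge to those of the walk killed on entering the sink. The scores in the sink are at most $1/(M-1)$.

### 2.2. Diffusion Coefficients

A general diffusion is $\mathbf f=\sum_k\alpha_k\mathbf P^k\mathbf s$, with $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. For time-dependent PageRank (Avron & Horesh, 2015),
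$$\alpha_k=\alpha^k\big[(1-\alpha)\Pr(N>k)+\Pr(N=k)\big],\qquad N\sim\mathrm{Poisson}(\gamma).\tag{3}$$
If level sets of all heights are considered, the hump is exactly the obstruction. (Proofs not given in the text are in the supplementary material.)

**Proposition 3.** *All nonempty level sets of $\mathbf f$ are rooted, for every graph and seed, if and only if $\alpha_0\ge\alpha_1\ge\alpha_2\ge\cdots$.*

For example, the experiments of Avron and Horesh use $\gamma=5$ and $\alpha=0.85$. This choice narrowly fails, since $\alpha_1\approx0.1510<\alpha_2\approx0.1557$. The choice $\alpha=0.83$ passes.

The offending level sets in Proposition 3 can be exponentially low, so a local algorithm may never see them. To account for $\epsilon$ we need more than the coefficients.

### 2.3. Waveforms

We call $g_v(t)\equiv h_v(t)/d_v$ the *waveform* of node $v$. Variation of constants in (1) gives
$$\bar x_v=e^{-b}\Big(g_v(\tau)+\beta\int_0^\tau e^{\beta r}g_v(\tau-r)\,dr\Big).\tag{4}$$
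Whether $v$ scores above the average of its neighbors can be read from its own waveform.

**Lemma 4.** *For $v\ne s$,*
$$\begin{aligned}\bar x_v-\frac1{d_v}\sum_{w\sim v}\bar x_w&=e^{-b}\Big(-g_v'(\tau)-\beta g_v(\tau)-\beta^2\int_0^\tau e^{\beta r}g_v(\tau-r)\,dr\Big)\\&=-e^{-b}g_v'(\tau)-\beta\bar x_v.\end{aligned}\tag{5}$$

*Proof.* The heat equation says that $g_v-d_v^{-1}\sum_{w\sim v}g_w=-g_v'$. Substitute this in (4) and integrate by parts, using $g_v(0)=0$. ∎

## 3. Connected Communities

**Proof Outline.** If a nonempty level set is not rooted, then one of its components misses $s$. A node of largest score in that component scores at least as much as all its neighbors, so (5) is nonnegative there. Its waveform must then be falling at time $\tau$ without having been large for long beforehand. Thus it has a narrow peak. We show that a peak of height about $\epsilon$ cannot be narrower than a Gaussian of standard deviation about $\tau/\sqrt\Lambda$.

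### 3.1. Bounding the Curvature of a Waveform

Fix $v\neq s$, and for $t>0$ let
$$\ell(t)\equiv\log\big(\sqrt{d_sd_v}\,g_v(t)\big),\qquad\nu(t)\equiv t\,(1+\ell'(t)),\qquad\Sigma(t)\equiv t\ell'(t)-\ell(t).$$
The quantity $\nu(t)$ is the mean number of steps of the continuous-time walk conditioned to go from $s$ to $v$ in time $t$.

**Theorem 5.** *On every graph and for every $t>0$, we have $\nu>0$, $\Sigma\ge0$ and*
$$-t^2\ell''\le\nu\,\Psi(\Sigma/\nu)\le\min\{\nu,\Sigma\}.$$

At a peak of the waveform, $\nu=t$ and $\Sigma=-\ell\le\log(1/g_v)$. The curvature is therefore controlled by the height alone, whatever the size or degrees of the graph. The bound also propagates backward in time.

**Corollary 6.** *Suppose that $\nu(\tau)\le\gamma$ and $\Sigma(\tau)\le L$. Then for $0\le r<\tau$,*
$$\ell(\tau-r)\ge\ell(\tau)-r\ell'(\tau)-\frac{\Lambda r^2}{2\tau(\tau-r)}.$$

*Proof.* By Theorem 5, $t\nu'=\nu+t^2\ell''\ge0$ and $(t\Sigma)'=\Sigma+t^2\ell''\ge0$. So for $t\le\tau$ we have $\nu(t)\le\gamma\le\gamma\tau/t$ and $\Sigma(t)\le L\tau/t$. The function $\nu\Psi(\Sigma/\nu)$ is homogeneous of degree one. It is nondecreasing in both arguments, because $\Psi$ is increasing and concave with $\Psi(0)=0$. Hence $\ell''(t)\ge-\Lambda\tau/t^3$. Integrate twice. ∎

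### 3.2. The Constant $b_*$

For a Gaussian waveform, (5) leads to the function
$$\Theta(B,z)\equiv B+B^2R(B+z)-z,\qquad R(w)\equiv\int_0^\infty e^{wu-u^2/2}\,du.$$
It is convex in $z$ and strictly increasing in $B\ge0$, and $\Theta(b_*,1)=0$. Since $R'(w)=1+wR(w)$,
$$\partial_z\Theta(b_*,1)=b_*^2+(1+b_*)(1-b_*)-1=0.$$
So $z=1$ minimizes $\Theta(b_*,\cdot)$, and therefore
$$\Theta(B,z)>0\ \text{ for all }z\text{ if }B>b_*,\qquad\Theta(B,1)<0\ \text{ if }0\le B<b_*.\tag{6}$$

### 3.3. Putting It All Together

We now prove parts (a) and (b) of Theorem 1. In both, $b\ge1$, provided that $C$ is large. Suppose that a nonempty level set of height at least $\epsilon$ is not rooted. As in the outline, there is a node $v\ne s$ with $\bar x_v\ge\epsilon$ at which (5) is nonnegative.

Put $\lambda\equiv-\ell'(\tau)$. The second line of (5) gives $\lambda g_v(\tau)\ge\beta e^b\bar x_v>0$. Thus $\lambda>0$, and so $\nu(\tau)\le\gamma$. Also $g_v(\tau)\ge\epsilon\,be^b/(\lambda\tau)\ge\epsilon/(\lambda\tau)$, which gives
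$$\Sigma(\tau)\le-\lambda\tau-\log g_v(\tau)\le-\lambda\tau+\log(\lambda\tau)+L\le L.$$
We may therefore insert Corollary 6 in the first line of (5). Rescale by $\sigma\equiv\tau/\sqrt\Lambda$, writing $r=\sigma u$, $z\equiv\lambda\sigma$ and $B\equiv\beta\sigma=b/\sqrt\Lambda$. The result is
$$z\ge B+B^2\int_0^{\sqrt\Lambda}\exp\Big\{(B+z)u-\frac{u^2}{2(1-u/\sqrt\Lambda)}\Big\}\,du.\tag{7}$$
The same derivation works with any upper bound on $\Lambda$ in place of $\Lambda$.

*Part (a).* Use the upper bound $\min\{\gamma,L\}\ge1$, so that $B\ge1$. For $u\le2/3$ we have $u\ge u^2/(2(1-u))$. Hence (7) gives $z\ge1+\int_0^{2/3}e^{zu}du$, and so $z\ge1$ and $(z^2-z+1)e^{-2z/3}\ge1$. On $[1,\infty)$, this last function attains its maximum at $z=2+\sqrt{3/2}$, where it is less than $0.96$. This is a contradiction.

*Part (b).* The right side of (7) increases with $B$, so (7) also holds with $B=b_*+\delta$. Fix this $B$. For $\Lambda\ge1$, the set of solutions $z\ge0$ of (7) is compact, since the right side grows exponentially in $z$. These sets shrink as $\Lambda$ grows. Their intersection is empty, by monotone convergence and (6). Hence they are empty for all $\Lambda\ge C(\delta)$, which is again a contradiction. ∎

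### 3.4. Repairing an Approximation

Assume the conclusion of Theorem 1(a), and let $\mathbf y$ be an $\epsilon$-approximation with its negative entries replaced by zero. Give node $v$ the new score
$$\hat y_v\equiv\max_{\text{paths from }s\text{ to }v}\ \ \min_{w\text{ on the path}}\bar y_w.$$
Clearly $0\le\hat y_v\le\bar y_v\le\bar x_v+\epsilon$. If $\bar x_v\ge\epsilon$, then some path from $s$ to $v$ stays in the level set of height $\bar x_v$, so $\hat y_v\ge\bar x_v-\epsilon$. If $\bar x_v<\epsilon$, the same inequality is trivial. The new scores therefore have error at most $\epsilon$.

The bottleneck version of Dijkstra's algorithm lists the nodes by decreasing $\hat y_v$, and every prefix of its list is rooted. To list those with $\hat y_v>0$, it reads only the adjacency lists in the support of $\mathbf y$.

## 4. Disconnected Communities

To prove Theorem 1(c), it suffices to treat all sufficiently late terms of an arbitrary sequence of parameters satisfying
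$$\gamma\to\infty,\qquad L/\log\gamma\to\infty,\qquad b\le(b_*-\delta)\sqrt\Lambda.$$
By (2), $\Lambda\to\infty$ and $\tau/\gamma\to1$. We send a pulse of heat along a leaking path, through a gate, and into a set of cliques. At time $\tau$ the gate has cooled more than the cliques behind it.

### 4.1. The Graph

Fix $\eta\in(0,1/2)$ with $B_1\equiv(b_*-\delta)/\sqrt{1-2\eta}<b_*$. Define $\xi_0>0$ by
$$\xi_0\tanh\xi_0=\min\{(1-\eta)L/\gamma,\ 1/\eta\}.$$
Concavity of $\Psi$ and (2) give $\gamma\tanh^2\xi_0\ge(1-\eta)\Lambda$. Let $\Delta\equiv\lceil\gamma^2\rceil$ and $q\equiv\lceil\Delta/(2\cosh\xi_0)\rceil$. Eventually $2q<\Delta$, and we define $\xi\in(0,\xi_0]$ by $\cosh\xi=\Delta/(2q)$. This rounding changes $\tanh^2\xi_0$ by $O(\gamma^{-2})$, so eventually
$$\Lambda_0\equiv\tau\tanh^2\xi\ge(1-2\eta)\Lambda.$$
Set
$$\sigma\equiv\frac\tau{\sqrt{\Lambda_0}},\qquad k\equiv\lfloor(\tau-\sigma)\tanh\xi\rfloor,\qquad K\equiv\lceil\tau\Lambda_0^{-3/4}\rceil,\qquad\kappa\equiv1-\frac{2q}\Delta.$$
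Since $\kappa\ge\frac12\tanh^2\xi$, we have
$$K\kappa\to\infty,\qquad K=o(\sigma),\qquad\sigma=o(\tau),\qquad\beta\sigma\le B_1.\tag{8}$$

The gadget has three parts.

- The *path* $Q$ has $k$ layers of $q$ nodes, and consecutive layers are completely joined. The seed is in the first layer, and the last layer is joined to the gate. Edges to the sink bring every degree in $Q$ up to $\Delta$, so each node of $Q$ has at least $\kappa\Delta$ such edges.
- The *trap* $T$ consists of $\mathbf{vol}(Q)$ disjoint cliques of size $K$. Each of its nodes is joined to the gate, and so has degree $K$.
- The *gate* $w$ also has $J\equiv2(\mathbf{vol}(Q)+\mathbf{vol}(T))$ edges to the sink.

The volume of the gadget is at most $2J=\gamma^{O(1)}$.

**Lemma 7.** *For late terms of the sequence and a large enough sink, every score in $T$ exceeds $\bar x_w$ by more than $2\epsilon$, and $\bar x_w$ exceeds every score in the sink by more than $2\epsilon$.*

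### 4.2. The Sweep

By Lemma 7, every $\epsilon$-approximation ranks all of $T$ before $w$, and $w$ before the sink. The shortest prefix containing $T$ therefore lies in $Q\cup T$. Its conductance is at most $(\mathbf{vol}(Q)+|T|)/(K|T|)\le2/K$.

Now consider a prefix $S$ that contains $w$.

- If $S$ has no sink node, then $\partial S\ge J\ge\mathbf{vol}(S)/2$.
- If $S$ has $i$ sink nodes with $0<i<M$, then $\partial S\ge i(M-i)$, and $\phi(S)\ge1/3$ for large $M$.
- If $S$ contains the whole sink, then $\bar S\subseteq Q$, and $\phi(S)\ge\kappa$.

By (8), $\phi(S)>2/K$ in all three cases. So the returned set $S$ lies in $Q\cup T$, and
$$\kappa\,\mathbf{vol}(S\cap Q)\le\partial S\le(2/K)\,\mathbf{vol}(S).$$
All but a fraction $2/(K\kappa)=o(1)$ of its volume is thus in $T$. The seed is in $Q$, and no edge joins $Q$ to $T$. This proves Theorem 1(c). ∎

## 5. Conclusions

On undirected graphs with one seed, time-dependent PageRank has rooted level sets above height $\epsilon$ after at most about $\sqrt{\min\{\gamma,\log(1/\epsilon)\}}$ expected restarts. For the exact diffusion and large $\gamma$ there are three regimes. Below $b\approx\frac12\log\gamma$, the seed can be outranked. Between that value and $b_*\sqrt\gamma$, the seed comes first but level sets can be disconnected. Above $b_*\sqrt\gamma$, all level sets are rooted.

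These are worst-case statements, and they do not say how often disconnected sweeps occur on real networks. Our lower bound requires $\epsilon\le\gamma^{-C}$. We leave open the threshold for longer horizons, where $\gamma$ is a substantial power of $1/\epsilon$.

## Supplementary Material

### A. Proof of Proposition 3

Suppose the coefficients are nonincreasing. For $v\ne s$,
$$\bar f_v-\frac1{d_v}\sum_{w\sim v}\bar f_w=\frac1{d_v}\sum_{k\ge1}(\alpha_k-\alpha_{k-1})(\mathbf P^k\mathbf s)_v\le0.$$
If a component of a level set misses $s$, take a node of largest score in it. By this inequality all its neighbors have the same score, and so lie in the component. Repeating the argument along a path to $s$ gives a contradiction.

Conversely, suppose that $\alpha_{j+1}>\alpha_j$. Take a path $s=v_0,\dots,v_j$, attach a leaf $u$ to $v_j$, and give each $v_i$ degree $\Delta$ by adding edges to a sink. In the gadget, the direct walk from $s$ to $v_j$ has probability $\Delta^{-j}$. There are at most $2^{j+2i}$ walks of length $j+2i$ between these nodes, each of probability at most $\Delta^{-j-i}$. A walk to $u$ is a walk to $v_j$ followed by a step of probability $1/\Delta$. So in the limit $M\to\infty$,
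$$\bar f_{v_j}=\Delta^{-j-1}\big(\alpha_j+O_j(1/\Delta)\big),\qquad\bar f_u=\Delta^{-j-1}\big(\alpha_{j+1}+O_j(1/\Delta)\big).$$
For large $\Delta$ and then large $M$, the node $u$ scores strictly more than its only neighbor. The level set of height $\bar f_u$ is then not rooted. ∎

### B. Proof of Theorem 5

Let $\mathbf W\equiv\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ and $Z(t)\equiv(e^{t\mathbf W})_{vs}$. Then
$$\ell=\log Z-t,\qquad\nu=tZ'/Z>0,\qquad\Sigma=\nu-\log Z.$$
Fix $t$; below, $Z$ and its derivatives are evaluated at $t$. For $0<r<t$ define the positive vectors $\boldsymbol\psi\equiv e^{r\mathbf W}\mathbf e_s$ and $\boldsymbol\chi\equiv e^{(t-r)\mathbf W}\mathbf e_v$, and put
$$\rho_i\equiv\psi_i\chi_i/Z,\qquad a_{ij}\equiv\psi_iW_{ij}\chi_j/Z.$$
These are the distribution and the flux of the conditioned walk at time $r$. They satisfy
$$\partial_r\rho_j=\sum_i(a_{ij}-a_{ji}),\qquad\sum_{i,j}a_{ij}=Z'/Z.$$
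For an edge $\{i,j\}$ let $m_{ij}\equiv a_{ij}+a_{ji}$ and $\xi_{ij}\equiv\frac12\log(a_{ij}/a_{ji})$, so that $a_{ij}-a_{ji}=m_{ij}\tanh\xi_{ij}$. Let $\mu$ be the measure $m_{ij}\,dr$ on pairs consisting of an edge and a time. Its total mass is $\nu$. The functions of $\xi$ that we integrate against $\mu$ are even, so orientations of edges do not matter.

*Step 1: an identity for $\Sigma$.* Let $U_i\equiv\frac12\log(\chi_i/\psi_i)$. Then $U_j-U_i=\xi_{ij}$ on edges, and $\sum_i\rho_i\,\partial_rU_i=-Z'/Z$. Hence
$$\partial_r\sum_i\rho_iU_i=\sum_{\{i,j\}}m_{ij}\,\xi_{ij}\tanh\xi_{ij}-Z'/Z.$$
Since $z\log z\to0$ as $z\to0$, the sum $\sum_i\rho_iU_i$ tends to $\frac12\log Z$ as $r\to0$ and to $-\frac12\log Z$ as $r\to t$. Integrating gives
$$\Sigma=\int\xi\tanh\xi\;d\mu\ge0.\tag{9}$$

*Step 2: an identity for $\ell''$.* Let $n_i\equiv r(\mathbf W\boldsymbol\psi)_i/\psi_i$. We have $\partial_r(\psi_jn_j)=\sum_i\psi_iW_{ij}(1+n_i)$. Differentiating $\rho_jn_j^2=\chi_j(\psi_jn_j)^2/(\psi_jZ)$ and summing over $j$ gives
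$$\begin{aligned}\partial_r\sum_j\rho_jn_j^2&=\sum_{i,j}a_{ij}\big[2n_j(1+n_i)-n_j^2-n_i^2\big]\\&=\sum_{i,j}a_{ij}\big[2n_i+2(n_j-n_i)-(n_j-n_i)^2\big].\end{aligned}$$
As $r\to0$, $n_j$ tends to the distance from $s$ to $j$, so $\sum_j\rho_jn_j^2\to0$. As $r\to t$, this sum tends to $\nu^2$. Also $\sum_{i,j}a_{ij}n_i=rZ''/Z$.

Integrate over $r$, use $t^2\ell''=t^2Z''/Z-\nu^2$, and combine the two orientations of each edge. This gives
$$-t^2\ell''=\int_0^t\sum_{\{i,j\}}m_{ij}\big[2(n_j-n_i)\tanh\xi_{ij}-(n_j-n_i)^2\big]\,dr\le\int\tanh^2\xi\;d\mu.$$

*Step 3.* By definition, $\tanh^2\xi=\Psi(\xi\tanh\xi)$. Jensen's inequality for the probability measure $\mu/\nu$, together with (9), bounds the last integral by $\nu\Psi(\Sigma/\nu)$. The remaining inequality follows from (2). ∎

### C. Proof of Lemma 7

By Section 2.1 we may work with the killed walk. All nodes of $T$ have the same waveform $g$ and the same score $\bar x_T$. We must show that $\bar x_T-\bar x_w>2\epsilon$ and $\bar x_w>2\epsilon$.

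*The shape of $g$.* Restrict $\mathbf W$ to the gadget. The restriction preserves the space of vectors that are constant on each layer and on $T$. In the basis of normalized indicators of the layers, the gate and the trap, $\mathbf I-\mathbf W$ is a symmetric tridiagonal matrix $\mathbf M$ of order $k+2$. The waveform $g(t)$ is proportional to the corner entry of $e^{-t\mathbf M}$.

Let $\theta_1,\dots,\theta_{k+2}$ be the eigenvalues of $\mathbf M$. By Cramer's rule, the Laplace transform of $g$ is proportional to $\prod_j(z+\theta_j)^{-1}$. So $g$ is $I\equiv\int_0^\infty g$ times the density of a sum $Y$ of independent exponential variables with rates $\theta_j$. This is the classical argument for birth–death chains (Keilson, 1971).

*The rates.* If $\mathbf f$ vanishes on the sink, then
$$\begin{aligned}\sum_id_if_i^2&\le\sum_{i\in Q}\Delta f_i^2+\big(d_w+2\,\mathbf{vol}(T)\big)f_w^2+2K\sum_{i\in T}(f_i-f_w)^2\\&\le\max\{1/\kappa,\,3,\,2K\}\sum_{\text{edges }\{i,j\}}(f_i-f_j)^2.\end{aligned}$$
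Thus eventually $\theta_j\ge1/(2K)$ for all $j$.

The leading $k\times k$ block of $\mathbf M$ has eigenvalues $1-\cos\big(j\pi/(k+1)\big)/\cosh\xi$, for $j=1,\dots,k$. For $p=1,2$,
$$\frac1\pi\int_0^\pi\Big(1-\frac{\cos u}{\cosh\xi}\Big)^{-p}du=(\tanh\xi)^{1-2p}.$$
The integrand is monotone and at most $\kappa^{-p}=O(K^p)$. Comparing the sum over the block's eigenvalues with this integral, and then using Cauchy interlacing, gives
$$\sum_j\theta_j^{-p}=k(\tanh\xi)^{1-2p}+O(K^p).$$
By (8), $Y$ has mean $\tau-\sigma+o(\sigma)$ and variance $(1+o(1))\sigma^2$, and each summand has mean at most $2K=o(\sigma)$. Lyapunov's theorem shows that $1+(Y-\tau)/\sigma$ converges in law to a standard normal variable, whose density we denote by $\varphi$.

Let $f$ be the density of $1+(Y-\tau)/\sigma$, which is log-concave. If log-concave densities converge in law to $\varphi$, then they converge pointwise, and in $L^1$ with weight $e^{a|u|}$ for every fixed $a$ (Cule & Samworth, 2010, Proposition 2). Pointwise convergence of differentiable concave functions to a differentiable limit implies convergence of derivatives (Rockafellar, 1970, Theorem 25.7). Applying this to $\log f$ gives $f'(1)\to-\varphi(1)$.

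*The gaps.* At a node of $T$, the left side of (5) is $(\bar x_T-\bar x_w)/K$. Using $\beta\sigma\le B_1$, we get
$$\bar x_T-\bar x_w\ge\frac{Ke^{-b}I}{\sigma^2}\Big(-f'(1)-B_1f(1)-B_1^2\int_0^\infty e^{B_1u}f(1-u)\,du\Big).$$
The bracket tends to $-\varphi(1)\,\Theta(B_1,1)$, which is positive by (6).

The heat equation on $T$ gives $g_w=g+Kg'$. Since $K=o(\sigma)$, equation (4) yields
$$\bar x_w\ge e^{-b}g_w(\tau)=(\varphi(1)+o(1))\,e^{-b}I/\sigma.$$
Both gaps are therefore at least $e^{-b}I\gamma^{-O(1)}>0$. This settles the case $\epsilon=0$.

*The height.* Now let $\epsilon>0$. The function $i\mapsto\sinh(i\xi)$ is harmonic for the killed walk on layers $1,\dots,k-1$. So the walk reaches layer $k$ with probability $\sinh\xi/\sinh(k\xi)\ge2\xi e^{-k\xi}$. From there it reaches a given node of $T$ in two steps with probability $1/(\Delta d_w)$, and it stays there for mean time $1$.

We have $\xi\ge\gamma^{-1/2}$ and $k\xi\le\gamma\xi\tanh\xi\le(1-\eta)L$. Hence $I\ge\epsilon^{1-\eta}\gamma^{-O(1)}$. Since $b\le\sqrt L$ and $\log\gamma=o(L)$, both gaps are at least $\epsilon^{1-\eta+o(1)}$, which eventually exceeds $2\epsilon$. ∎

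### D. Proof of Theorem 2

All asymptotics are for $\gamma\to\infty$, uniformly in the graph.

*Above the threshold.* If $b\ge\sqrt\gamma$, apply Theorem 1(a) with $\epsilon=0$ to the highest level set. Otherwise $\tau\sim\gamma$ and $b\to\infty$.

Let $H$ be the time at which the continuous-time walk from $v\ne s$ first hits $s$. By reversibility, $d_sg_v(t)=\mathbb E[h_s(t-H);\,H\le t]$. By the spectral theorem, $h_s(t)$ is a mixture of functions $e^{-\theta t}$ with $\theta\ge0$. Substituting in (4), we find that $d_s(\bar x_v-\bar x_s)$ is the same mixture of
$$\frac1{\beta+\theta}\Big(\mathbb E\big[\beta e^{-\beta H}+\theta e^{-b-\theta(\tau-H)};\,H\le\tau\big]-\beta-\theta e^{-b-\theta\tau}\Big).$$
With $p\equiv\mathbb E[1-e^{-\beta H}]$, it therefore suffices to show, for all $\theta\ge0$, that
$$\mathbb E\big[\theta e^{-\theta(\tau-H)}-\theta e^{-\theta\tau};\,H\le\tau\big]\le p\,be^b/\tau.\tag{10}$$

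Fix $\eta\in(0,1/8)$. On the event $H\le(1-\eta)\tau$, the integrand is at most $H\theta^2e^{-\theta\eta\tau}\le H/(\eta\tau)^2$. By concavity, $H/\tau\le(1-e^{-\beta H})/(1-e^{-b})$ there. This event therefore contributes $O(p/(\eta^2\tau))$.

The rest of the left side of (10) is at most the maximum of the density of $H$ on $[(1-\eta)\tau,\tau]$. Condition on the number $j$ of steps, so that $H$ is a gamma variable with mode $j-1$.

- If $j-1\ge(1-2\eta)\tau$, the density is at most $(2\pi(j-1))^{-1/2}$ by Stirling's formula, and $\Pr(H\ge\tau/2\mid j)=1-o(1)$.
- Otherwise the density decreases beyond $(1-2\eta)\tau$, so on our interval it is at most $\Pr(H\ge\tau/2\mid j)/(\eta\tau)$.

Since $\Pr(H\ge\tau/2)\le p/(1-e^{-b/2})$, the left side of (10) is at most $(1+o(1))\,p/\sqrt{2\pi(1-2\eta)\tau}$. For $\eta$ small in terms of $\delta$, this proves (10).

*Below the threshold.* Here $b\le\log\gamma$. Let $j\equiv\lfloor\tau\rfloor$. Take a complete $\Delta$-ary tree of depth $j-1$ with root $v$, join every leaf to $s$, and give $s$ a further $\Delta^j$ edges to a sink.

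Let $M\to\infty$ and then $\Delta\to\infty$. In the limit, the walk from $s$ never returns, and the walk from $v$ hits $s$ at step $j+2i$ with probability $2^{-i-1}$. By reversibility, (3) and Stirling's formula,
$$d_s\bar x_s\to\alpha_0\le\frac b\gamma+e^{-\gamma},\qquad d_s\bar x_v\to\sum_{i\ge0}2^{-i-1}\alpha_{j+2i}\ge(1-o(1))\frac{e^{-b}}{\sqrt{2\pi\gamma}}.$$
The second limit is the larger when $be^b\le(1-\delta)\sqrt{\gamma/(2\pi)}$ and $\gamma$ is large. ∎
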